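\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wh}{\widetilde{h}}
\newcommand{\wf}{\widetilde{f}}
\newcommand{\sgmin}{\sigma_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\title{Safe Zeroth-Order Constrained Optimization with Biased Evaluations:\\
Sharp Limits for Smooth, Regular Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
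\maketitle

\begin{abstract}
Safe derivative-free methods are usually analyzed with exact or unbiased evaluations, but simulators and sensors make errors that do not average out. We determine what such errors cost. Consider a normalized nonconvex problem with $n$ variables, $m<n$ black-box equality constraints, $p\ge2$ bounded derivatives and a uniformly full-rank constraint Jacobian. Each evaluation carries an arbitrary error of Euclidean norm at most $\nu\le 1$. For every query budget $N$ above a fixed polynomial in the problem parameters, the outcome is governed by
\[
\mu=\nu\sqrt{\max\{1,(n-m)/\log N\}}.
\]
If $\mu$ is below a small constant, a feedback-linearization algorithm reaches KKT residual $O(\mu^{1-1/p})$ with high probability, and no query exceeds the initial constraint violation by more than $O(\nu+\mu^2)$. In the worst case, no randomized algorithm improves either bound by more than a constant factor. If $\mu$ is above a large constant, no algorithm can guarantee to reduce the violation by more than $\nu$. All constants depend only on $p$, so the errors are amplified by the number of degrees of freedom and not by the number of constraints. The constraints cost adaptivity instead: keeping the violation at $O(\nu)$ takes $\Omega(m)-\log N$ sequential rounds. For inequality constraints under a uniform Mangasarian--Fromovitz condition, we determine in the same way the initial safety margin and the KKT accuracy when every query must be feasible.
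\end{abstract}

\noindent\textbf{Key words.} zeroth-order optimization; constrained optimization; feedback linearization; adversarial noise; safe learning; lower bounds

\noindent\textbf{MSC codes.} 90C56, 90C60, 93B52

\section{Introduction}
A learning method that acts on a real system has to respect the constraints of that system in every experiment, including the experiments it runs only to estimate derivatives. When the constraints are unknown, this is a demand on the measurements. A probe must be large enough for its effect to exceed the measurement error, and small enough to be safe. Repetition removes random errors. It does nothing against calibration error, discretization error or model mismatch.

Several zeroth-order (ZO) methods come with feasibility guarantees. Log barriers \cite{usmanova} and local quadratic models \cite{guo} treat inequality constraints with unbiased or exact values. For equality and inequality constraints, Zhang, Zardini, Ozdaglar, Shamma and Li \cite{zofl} introduced zeroth-order feedback linearization (ZOFL), building on the control view of optimization in \cite{cerone,fofl}. They observed that feasibility does not require an accurate Jacobian. It is enough to measure how the constraints respond along the directions that the method is about to use. Their analysis takes function values to be exact, and they leave robustness to biased evaluations open. The later random-subspace SQP method \cite{rssqp} is also analyzed without evaluation errors.

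Bounded errors are better understood when safety is not required. Oztoprak, Byrd and Nocedal \cite{obn} show that an SQP method reaches a neighborhood of stationarity, provided it is given Jacobians whose error is below the smallest singular value. For convex problems and for unconstrained nonconvex problems, the largest tolerable error is known up to logarithmic factors in several settings \cite{risteski,jin,loginov}, and it shrinks polynomially with the dimension. These results do not say whether the required derivative information can be collected safely, or how the errors of $m$ constraints interact. We therefore ask:
\begin{quote}
\emph{If every evaluation may be wrong by $\nu$, how small can a zeroth-order method keep the constraint violation, and how close can it get to a KKT point?}
\end{quote}

\noindent\textbf{Our Contributions.}
We answer this question up to constant factors for $C^p$ problems with uniformly regular constraints (Assumption~\ref{as:reg}), for every query budget $N$ above a fixed polynomial. Put
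\begin{equation}\label{eq:mu}
d=n-m,\qquad d_N=\max\{1,\,d/\log N\},\qquad \mu=\nu\sqrt{d_N}.
\end{equation}
First, for small $\mu$ we give an algorithm that reaches violation $8\nu$ and KKT residual $O(\mu^{1-1/p})$ with high probability (Theorem~\ref{thm:upper}). From a feasible start, its queries violate the constraints by $O(\nu+\mu^2)$ during a start-up phase and by at most $20\nu$ afterwards. These safety bounds hold for every outcome of the random choices. Second, we prove that the peak violation $\nu+\mu^2$ and the residual $\mu^{1-1/p}$ are optimal among all randomized algorithms, and that feasibility cannot be restored at all when $\mu$ is large (Theorem~\ref{thm:lower}). Third, we show that a method with $T_R$ rounds of parallel queries cannot keep the violation below a constant times $\min\{1,\nu\sqrt{m/(T_R+\log N)}\}$ (Theorem~\ref{thm:rounds}, for violation levels of at least $\nu$). Our algorithm avoids this amplification with a number of rounds linear in $m$. Finally, for inequality constraints under a uniform Mangasarian--Fromovitz condition, we show that an initial margin of order $\nu+\mu^2$, now with $d=n$, is necessary and sufficient for optimizing with feasible queries only (Theorem~\ref{thm:ineq}).

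Our bounds count queries. A variant that uses only standard linear algebra has the same guarantee for equality constraints with $d$ in place of $d_N$ (Remark~\ref{rmk:ls}). Appendix~\ref{app:related} lists the earlier ideas on which the proofs draw.

\medskip
\noindent\textbf{Notations.}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced norm of linear and multilinear maps, and $\|\cdot\|_F$ for the Frobenius norm. We write $J_h$ for the Jacobian of $h$, $\Pi_x$ for the orthogonal projector onto $\ker J_h(x)$, and $[t]_+=\max\{t,0\}$. Logarithms are natural. The integer $p\ge2$ is fixed. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change between occurrences.

\section{Preliminaries}
We study
\begin{equation}\label{eq:problem}
\min_{x\in\bR^n} f(x)\quad\text{s.t. } h(x)=0,
\end{equation}
with $h:\bR^n\to\bR^m$ and $1\le m<n$. Inequality constraints are treated in Section~\ref{sec:ineq}. Stationarity is measured by the KKT residual
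\[
\cK(x)=\min_{\lambda\in\bR^m}\|\nabla f(x)+J_h(x)^\top\lambda\|=\|\Pi_x\nabla f(x)\|.
\]

\subsection{Problem Setup}
\begin{assump}[Regularity and conditioning]\label{as:reg}
The functions $f$ and $h$ are $C^p$. For all $x$ and all $2\le j\le p$,
\[
\|\nabla f(x)\|\le1,\qquad 1\le\sgmin(J_h(x))\le\|J_h(x)\|\le\kappa,\qquad \|D^jf(x)\|,\ \|D^jh(x)\|\le1 .
\]
The initial point satisfies $f(x_0)-\inf f\le\Delta$ and $\|h(x_0)\|\le\Delta$, where $\Delta\ge1$.
\end{assump}
The unit constants are a normalization. A problem with bounded derivatives and $\sgmin(J_h)$ bounded away from zero takes this form after rescaling $x$, $f$ and $h$.

\begin{assump}[Biased oracle]\label{as:oracle}
A query at $z$ returns $\wf(z)$ and $\wh(z)$ with $|\wf(z)-f(z)|\le\nu$ and $\|\wh(z)-h(z)\|\le\nu$, where $0<\nu\le1$. The errors may depend on the whole history, including all random numbers drawn so far.
\end{assump}
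An algorithm knows $p,\kappa,\Delta,\nu$ and makes at most $N$ queries. A \emph{round} is a batch of queries chosen before any of their replies is seen.

\begin{defi}
A run is \emph{$(\delta,\epsilon)$-successful} if every query $z$ satisfies $\|h(z)\|\le\|h(x_0)\|+\delta$, and the output $\hat x$ satisfies $\|h(\hat x)\|\le\delta$ and $\cK(\hat x)\le\epsilon$.
\end{defi}

\subsection{Feedback Linearization with Biased Values: Baseline and Challenges}
Feedback linearization regards $h$ as the output of a control system and chooses steps under which this output obeys a stable linear law. Suppose that we move within the range of a matrix $V\in\bR^{n\times m}$, and that $G=J_h(z)V$ is known. A direction $s$ with $Gs=-Kh(z)$ then gives
\begin{equation}\label{eq:law}
h(z+tVs)\approx(1-Kt)\,h(z).
\end{equation}
ZOFL \cite{zofl} builds its directions from a sampled Jacobian and measures the columns of the corresponding matrix $G$ by finite differences.

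With probe length $r$, each measured column can be wrong by about $\nu/r$. If these errors are aligned, $G$ is wrong by $\nu\sqrt m/r$ in operator norm. A reliable inverse thus calls for $r\gtrsim\nu\sqrt m$, and such probes violate the constraints by $\nu\sqrt m$. Theorem~\ref{thm:rounds} shows that larger batches do not repair this.

\section{A Bias-Tolerant Feedback-Linearization Algorithm}
\subsection{Algorithm}
\noindent\textbf{Key idea.}
We do not try to certify the model $G$. We follow the direction that it suggests in short steps, and compare each reading with the law \eqref{eq:law}. As long as they agree, the next step is safe. A disagreement gives a measurement $\hat y$ of a product $J_h(z)Vs$ on which the model is clearly wrong, and we apply Broyden's update \cite{broyden}
\begin{equation}\label{eq:secant}
G\leftarrow G+(\hat y-Gs)s^\top,\qquad\|s\|=1 .
\end{equation}
Each update lowers the squared Frobenius error of $G$ by a fixed amount, so there are only $O(m\kappa^2)$ disagreements. Algorithm~\ref{alg:correct} uses this to steer $h$ to a reference value $y$.

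\begin{algorithm}[htbp]
\caption{\textsc{Correct}$(z,y,V)$, where $V$ has $m$ orthonormal columns}\label{alg:correct}
\begin{algorithmic}[1]
\STATE Query $b=\wh(z)-y$. If $\|b\|\le7\nu$, return $z$. Otherwise set $G=0\in\bR^{m\times m}$.
\FOR{at most $\lceil130m\kappa^2\rceil+1$ passes}
\STATE \textbf{Step 1}: Choose a unit vector $s$ and $K\ge0$ with $Gs=-Kb$ (take $K=0$ if $G$ is singular). Set $\bar t=\min\{30\nu,1/K\}$.
\STATE \textbf{Step 2}: Increase $t$ from $0$ to $\bar t$ in $\lceil30\kappa\rceil$ equal steps, querying $b_t=\wh(z+tVs)-y$ after each. As soon as $\|b_t-(1-Kt)b\|>7\nu$ (an \emph{alarm}), apply \eqref{eq:secant} with $\hat y=(b_t-b)/t$ and start the next pass.
\STATE \textbf{Step 3}: If there was no alarm, return $z+\bar tVs$ when $K\bar t=1$, and abort otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}
Here and below, the whole method aborts if the limit on passes or stages is exhausted.

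\medskip
\noindent\textbf{Evaluating the reduced problem.}
A \emph{frame} is an orthogonal matrix $[U\ V]$ with $U\in\bR^{n\times d}$. If $\range U$ is close to $\ker J_h(x)$, then near $x$ the level set $\{h=y\}$ is a graph. We write
\begin{equation}\label{eq:chart}
\gamma_y(v)=x+Uv+Vw_y(v),\qquad h(\gamma_y(v))=y,\qquad \Psi_y(v)=\big(f(\gamma_y(v)),\,w_y(v)\big)\in\bR^{1+m}.
\end{equation}
The derivative of $\Psi_y$ contains both the reduced gradient and the tangent space.

Let $\rho=10^{-3}$, and let $x$ have a reference $y'$ with $\|h(x)-y'\|\le8\nu$. For $\|v\|\le\rho$ and $\|y-y'\|\le\rho/2$, the routine \textsc{Track}$(v,y)$ starts from $z=x$ and repeats the following $M=\lceil2\kappa\rho/\nu\rceil$ times: add $Uv/M$ to $z$, add $(y-y')/M$ to the reference, and replace $z$ by the result of \textsc{Correct}. It returns the final $z$. The pair $(\wf(z),V^\top(z-x))$ will approximate $\Psi_y(v)$ within $20\nu$. We thus have a biased oracle for a function of only $d$ variables.

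\medskip
\noindent\textbf{Estimating derivatives.}
Averaging finite differences over random directions multiplies their errors by $\sqrt d$. Among $N$ directions, however, some have correlation about $\sqrt{\log N/d}$ with any given vector. We use a fit that is driven by these directions.

Let $\Psi$ be a vector-valued function on the ball of radius $r$ in $\bR^d$. Suppose that $\|D^k\Psi\|\le L$ for some $2\le k\le p$, and that values $\widetilde\Psi$ with error at most $\tau$ are available. Choose weights $a_1,\dots,a_p$ such that $\sum_ja_j(\phi(j/p)-\phi(-j/p))=\phi'(0)$ for all polynomials $\phi$ of degree at most $2p$. They solve a Vandermonde system. Put $S=2\sum_j|a_j|\ge1$ and
\[
q=\min\Big\{d,\frac{\log N}{12}\Big\},\qquad T_B=\lceil10^5dN^{3/4}\rceil,\qquad
\zeta=C_0SLr^{k-1}\sqrt{\frac qd}+\frac{S\tau}r ,
\]
where $C_0$ is the absolute constant of Appendix~\ref{app:aux}. Draw $u_1,\dots,u_{T_B}$ independently and uniformly from the unit sphere, and form
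\[
Y_i=\frac1r\sum_{j=1}^pa_j\big(\widetilde\Psi(jru_i/p)-\widetilde\Psi(-jru_i/p)\big).
\]
The estimate $\widehat A$ of $D\Psi(0)$ is a minimizer of the convex function
\begin{equation}\label{eq:fit}
\cL(A')=\sup_{\|a\|=1}\ \frac1{T_B}\sum_{i=1}^{T_B}\big[\,|\ip a{Y_i-A'u_i}|-\zeta\,\big]_+ .
\end{equation}
We call this \emph{the estimator with parameters $(k,L,r,\tau)$}.

\medskip
\noindent\textbf{The full procedure.}
With $C_1$ from Lemma~\ref{lem:est} and $L$ from Lemma~\ref{lem:chart}, set
\[
r_0=200C_1\mu,\qquad \omega=2\nu+r_0^2,\qquad r_1=\mu^{1/p},\qquad \xi=\big(C_1(L+20)+144/\rho\big)\mu^{1-1/p}.
\]
Algorithm~\ref{alg:start} finds the first frame. It has to probe along straight lines, because no direction for correcting the violation is known yet. Algorithm~\ref{alg:main} then moves the reference to zero and descends on the feasible set.

\begin{algorithm}[htbp]
\caption{Start-up}\label{alg:start}
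\begin{algorithmic}[1]
\STATE Query $y_0=\wh(x_0)$ and set $G=0\in\bR^{m\times n}$.
\FOR{at most $\lceil m\kappa^2r_0^2/\nu^2\rceil$ passes}
\STATE \textbf{Step 1}: Choose a frame with $GU=0$, and draw $u_1,\dots,u_{T_B}$.
\STATE \textbf{Step 2}: Increase $t$ from $0$ to $r_0$ in $p\lceil\kappa r_0/\nu\rceil$ equal steps, querying $x_0+ts$ for all $s=\pm Uu_i$ after each. As soon as some $\|\wh(x_0+ts)-y_0\|>3\omega$, apply \eqref{eq:secant} with $\hat y=(\wh(x_0+ts)-y_0)/t$ and start the next pass.
\STATE \textbf{Step 3}: From these readings compute the estimate $\widehat A$ for $v\mapsto h(x_0+Uv)$ with parameters $(2,1,r_0,\nu)$. If $\|\widehat A\|\le1/5$, return $y_0$ and the frame. Otherwise apply \eqref{eq:secant} with $s=Uv$ and $\hat y=\widehat Av$, where $v$ is a top right singular vector of $\widehat A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Bias-tolerant feedback linearization (equality constraints)}\label{alg:main}
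\begin{algorithmic}[1]
\STATE Obtain $y_0$ and $[U_0\ V_0]$ from Algorithm~\ref{alg:start}.
\FOR{stages $t=0,1,\dots,\lceil500\Delta/(\rho\xi)\rceil$}
\STATE \textbf{Step 1}: Obtain $y_{t+1}$ by moving $y_t$ a distance $\min\{\rho/2,\|y_t\|\}$ toward $0$. Set $v=0$. In this stage \textsc{Track} starts from $x_t$, with reference $y_t$ and frame $[U_t\ V_t]$. The call \textsc{Estimate}$(v)$ applies the estimator with parameters $(p,L,r_1,20\nu)$ to $\Psi_{y_{t+1}}(v+\cdot)$, using parallel calls of \textsc{Track}. It returns the first row $\hat g^\top$ and the remaining rows $\widehat W$.
\STATE \textbf{Step 2}: If $y_t=0$, repeat the following $\lfloor\rho L/(2\xi)\rfloor$ times. Call \textsc{Estimate}$(v)$. If $\|\hat g\|\le3\xi$, stop and output $\hat x=\textsc{Track}(v,0)$. Otherwise set $v\leftarrow v-(\xi/L)\hat g/\|\hat g\|$.
\STATE \textbf{Step 3}: Call \textsc{Estimate}$(v)$. Set $x_{t+1}=\textsc{Track}(v,y_{t+1})$, and choose a frame with $\range U_{t+1}=\range(U_t+V_t\widehat W)$.
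\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees on Safety and Stationarity}
\begin{theorem}\label{thm:upper}
There are $c,C>0$, depending only on $p$, with the following property. Let Assumptions~\ref{as:reg} and~\ref{as:oracle} hold, and suppose that $N\ge(n\kappa\Delta/\nu)^C$ and $\mu\le c$. Then Algorithm~\ref{alg:main} makes at most $N$ queries, in at most $Cm\kappa^4\Delta\nu^{-3}$ rounds.
\begin{enumerate}[label=(\alph*)]
\item For every outcome of the random directions, each query $z$ satisfies
\[
\|h(z)\|\le
\begin{cases}
\|h(x_0)\|+9\nu+C\mu^2&\text{during the start-up},\\
\big[\,\|h(x_0)\|-t/2000\,\big]_++20\nu&\text{in stage }t.
\end{cases}
\]
\item With probability at least $1-N^{-1/10}$, the algorithm outputs a point with
\[
\|h(\hat x)\|\le8\nu,\qquad\cK(\hat x)\le C\mu^{1-1/p}.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

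\begin{rmk}[Interpretation of the bounds]
The steady violation $20\nu$ involves neither the dimensions nor $\kappa$. The residual $\mu^{1-1/p}$ balances a truncation error $r^{p-1}$ against an evaluation error $\mu/r$. By Theorem~\ref{thm:lower}(b), it is the best possible accuracy even for an unconstrained problem in $n-m$ variables. In this sense neither ignorance of the constraints nor the need for safety costs any accuracy.

The term $\mu^2$ has no unconstrained counterpart. A normal direction hidden among $d$ tangent directions becomes visible only at distance about $\mu$, and at that distance curvature produces a violation of $\mu^2$. This price is paid once. After a frame is known, the corrector cancels the curvature along every probe.
\end{rmk}

\section{Matching Lower Bounds}
The bounds in this section apply to all randomized algorithms, with no limit on memory or computation. The proofs are in Appendices~\ref{app:lower} and~\ref{app:rounds}.

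\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $p$, with the following property. Let $1\le m<n$, $N\ge2$ and $0<\nu\le1$, and fix an algorithm that makes at most $N$ queries. In each case below there are an instance satisfying Assumption~\ref{as:reg} with $\kappa=28$, $\Delta=1$, and an oracle satisfying Assumption~\ref{as:oracle}, for which the stated event has probability at least $1/2$. The replies of the oracle are fixed continuous functions of the query.
\begin{enumerate}[label=(\alph*)]
\item If $\mu\le c$: we have $h(x_0)=0$, and the run is not $(c(\nu+\mu^2),c)$-successful.
\item If $\mu\le c$: the constraints are known and linear, $h(x_0)=0$, and $\cK(\hat x)>c\mu^{1-1/p}$.
\item If $\mu\ge C$: we have $\|h(x_0)\|=1$, and $\|h\|\ge1-\nu$ at every query and at the output.
\end{enumerate}
\end{theorem}
Parts (b) and (c) allow unsafe queries. Together with Theorem~\ref{thm:upper}, part (c) shows a threshold. As $\mu$ passes from $c$ to $C$, the attainable final violation jumps from $O(\nu)$ to essentially its initial value. Above the threshold, escape requires $\exp(\Omega(\nu^2d))$ queries.

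The number of constraints does not enter these limits except through $d$. It determines how sequential a method has to be.

\begin{theorem}\label{thm:rounds}
There is $c>0$, depending only on $p$, with the following property. Let $0<\nu\le\delta\le1/2$ and $N\ge2$. Suppose that an algorithm with at most $N$ queries in at most $T_R$ rounds is $(\delta,c)$-successful with probability at least $1/2$ whenever Assumptions~\ref{as:reg} and~\ref{as:oracle} hold with affine $h$, $h(x_0)=0$, $\kappa=2$ and $\Delta=1$. Then
\[
T_R+\log N\ \ge\ c\,m\,\nu^2/\delta^2 .
\]
\end{theorem}
So for fixed $\kappa\ge2$, $\Delta$ and small $\nu$, and polynomial $N$, the linear growth in $m$ of the round count in Theorem~\ref{thm:upper} is necessary. We do not claim that its dependence on the other parameters is optimal.

\section{Extension to the Inequality-constrained Setting}\label{sec:ineq}
We now replace the constraint in \eqref{eq:problem} by $h(x)\le0$, and ask that every query be exactly feasible. The number $m$ may exceed $n$. In this section $d=n$ in \eqref{eq:mu} and in the estimator.

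\begin{assump}\label{as:ineq}
The functions $f,h_1,\dots,h_m$ are $C^p$, their derivatives of orders $1,\dots,p$ have norm at most $1$, and $f(x_0)-\inf f\le\Delta$ with $\Delta\ge1$. There is a known $\sigma\in(0,1/2]$ such that every feasible $x$ has a unit vector $e$ with
\[
\ip{\nabla h_i(x)}e\le-\sigma\qquad\text{whenever }h_i(x)\ge-\sigma .
\]
Each of the $m+1$ numbers in a reply has error at most $\nu$, and the errors may depend on the history.
\end{assump}

The method carries an inward direction $e$ in place of a frame. It estimates gradients at interior points along $e$, extrapolates them back to the iterate, and takes a feasible-direction step \cite{zoutendijk}. In Algorithm~\ref{alg:ineq}, the index $0$ refers to $f$, $r_1=\mu^{1/p}$, and $\xi=2^p(1+5C_1/\sigma)\mu^{1-1/p}$. To \emph{update $e$ at $x$} means to choose a unit vector with $\ip{\hat g_i}e\le-7\sigma/8$ for all $i\ge1$ such that $\wh_i(x)\ge-\sigma+\nu$. The method aborts if this is impossible.

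\begin{algorithm}[htbp]
\caption{Bias-tolerant safe descent (inequality constraints)}\label{alg:ineq}
\begin{algorithmic}[1]
\STATE Set $x=x_0$. Query $x$, estimate each $\nabla h_i(x)$ by $\hat g_i$ with parameters $(2,1,16C_1\mu/\sigma,\nu)$, and update $e$ at $x$.
\FOR{at most $\lceil\Delta/\xi^2\rceil+1$ passes}
\STATE \textbf{Step 1}: Query $x$. For $0\le i\le m$ and $1\le j<p$, estimate the $i$-th gradient at $x+jr_1e$ by $\hat g_{i,j}$, with parameters $(p,1,\sigma r_1/4,\nu)$. Set $\hat g_i=\sum_{j=1}^{p-1}(-1)^{j-1}\binom{p-1}j\hat g_{i,j}$ and update $e$ at $x$.
\STATE \textbf{Step 2}: Let $I=\{i\ge1:\wh_i(x)\ge-2\xi\}$, and let $\hat g=\sum_{i\in I\cup\{0\}}\alpha_i\hat g_i$ be a convex combination of least norm.
\STATE \textbf{Step 3}: If $\|\hat g\|\le3\xi$, output $\hat x=x$ with $\lambda_i=\alpha_i/\alpha_0$ on $I$ and $\lambda_i=0$ elsewhere. Otherwise set $x\leftarrow x-\xi\hat g/\|\hat g\|$.
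\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Safety margin and accuracy]\label{thm:ineq}
There are $c,C>0$, depending only on $p$ and $\sigma$, such that the following hold for $n\ge2$ and $\mu\le c$.
\begin{enumerate}[label=(\alph*)]
\item Let Assumption~\ref{as:ineq} hold, $N\ge(nm\Delta/\nu)^C$, and $\max_ih_i(x_0)\le-C(\nu+\mu^2)$. Algorithm~\ref{alg:ineq} makes at most $N$ queries. With probability at least $1-N^{-1/10}$, all of them are feasible, and it outputs a feasible $\hat x$ and $\lambda\ge0$ with
\[
\|\nabla f(\hat x)+J_h(\hat x)^\top\lambda\|+\sum_i\lambda_i|h_i(\hat x)|\le C\mu^{1-1/p}.
\]
\item Fix any algorithm with at most $N$ queries, $N\ge2$. There is an instance of Assumption~\ref{as:ineq} with $m=1$ and $h(x_0)\le-c(\nu+\mu^2)$ on which, with probability at least $1/2$, it queries or outputs an infeasible point, or has $\cK(\hat x)>c$. There is another instance, with $h\equiv-1$, on which $\cK(\hat x)>c\mu^{1-1/p}$ with probability at least $1/2$.
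\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:ineq}.

\section{Conclusions}
For smooth, uniformly regular constraints and budgets above a fixed polynomial, we determined up to constant factors how bounded evaluation errors limit safe zeroth-order optimization. When $\mu$ is small, the peak violation is of order $\nu+\mu^2$ and the KKT residual is of order $\mu^{1-1/p}$. Enforcing the linearized constraint law in closed loop removes the amplification by the number of constraints, and many sequential rounds are necessary for this.

Some questions remain. Our polynomial budget is large, and we have neither optimized it nor tested the method numerically. We do not know whether the factor $\log N$ in \eqref{eq:mu} can be attained with computation polynomial in $N$. Sharp bounds for equality constraints with componentwise errors, and for problems with both kinds of constraints, are not covered here.

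\appendix
\section{Other Related Works}\label{app:related}
\textsc{Track} is a predictor--corrector scheme in the sense of numerical continuation \cite{allgower}. The Frobenius potential is the classical tool for analyzing Broyden's update. Jiang, Jin and Mokhtari \cite{jiang} use it in an online-learning analysis of quasi-Newton methods. Here it is combined with a test after every short step, which makes the probes safe under worst-case errors.

Gradient estimators with bounded errors are compared in \cite{berahas}. The closest unconstrained result is that of Loginov et al.\ \cite{loginov}. For highly smooth strongly convex functions, they determine the admissible adversarial error up to a factor of order $\min\{\sqrt d,\sqrt{\log N}\}$. The exponent $1-1/p$, the factor $\sqrt d$, and the use of odd Lipschitz functions on the sphere all have counterparts there. The fit \eqref{eq:fit} is what removes the logarithmic gap in our setting, and it does so in operator norm for any number of outputs. The scale $\sqrt{\log N/d}$ behind it is familiar from random polytopes \cite{gluskin}.

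Hiding a random direction below the error level is the standard route to lower bounds for erroneous oracles \cite{singer,risteski,jin}. The cone in the proof of Theorem~\ref{thm:lower}(c) is modeled on the channel construction of Kornowski and Shamir \cite{kornowski}. The cyclic shift in Theorem~\ref{thm:rounds} is a classical hard case for GMRES \cite{nachtigal}; see \cite{derezinski} for lower bounds with exact one-sided products. Revealing one hidden vector per round follows Nemirovski \cite{nemirovski}.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We measure the quality of a frame by its \emph{tilt} $\theta(x,U)=\|(I-\Pi_x)U\|$. We take $c$ so small that
\[
\nu\le10^{-5},\qquad r_1\le\rho/2,\qquad \xi\le\rho/2,\qquad C_1r_0\le1/200 .
\]
Since $\nu\le\mu\le1$, we also have $\rho\xi\ge144\nu$ and $d_N\le\nu^{-2}$. The lemmas used below are proved in the following subsections.

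\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Safety.} Lemma~\ref{lem:start} covers the start-up. We have $\|h(x_0)-y_0\|\le\nu$. One increment of \textsc{Track} changes the difference between $h(z)$ and the reference by at most $(\kappa\rho+\rho/2)/M\le\nu$. By induction and Lemma~\ref{lem:correct}, every call of \textsc{Correct} starts within $9\nu$ of its reference, queries within $19\nu$ of it, and, unless it aborts, ends within $8\nu$ of it. In stage $t$ the reference has norm at most $\|y_t\|\le[\|h(x_0)\|-\rho t/2]_++\nu$. This proves (a). No property of the estimates was used.

\emph{Cost.} A call of \textsc{Track} makes at most $Cm\kappa^4/\nu$ queries, and there are at most $C\Delta/\xi^2\le C\Delta/\nu^2$ calls of \textsc{Estimate}. The start-up has at most $Cm\kappa^2d_N$ passes, each of at most $C\kappa\sqrt{d_N}$ rounds. So there are at most $Cm\kappa^4\Delta\nu^{-3}$ rounds, each with at most $2pT_B\le CnN^{3/4}$ queries. If the exponent in $N\ge(n\kappa\Delta/\nu)^C$ is large enough, then $\log N\ge12$, there are at most $N$ queries, and the estimator is invoked at most $N^{1/40}$ times.

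Each invocation draws fresh directions after its function has been fixed. We show below that the hypotheses of Lemma~\ref{lem:est} hold at each invocation as long as the earlier ones were accurate. Hence, with probability at least $1-N^{1/40-1/8}=1-N^{-1/10}$, all invocations are accurate. We work on this event.

\emph{The frames remain valid.} By Lemma~\ref{lem:start}, $\theta(x_0,U_0)\le1/4$. Suppose $\theta(x_t,U_t)\le1/4$. Throughout the stage $\|v\|\le\rho/2$, so every requested point has norm at most $\rho$. By Lemma~\ref{lem:chart}, \textsc{Track} does not abort and evaluates $\Psi_{y_{t+1}}$ within $20\nu$. By Lemma~\ref{lem:est}, each call of \textsc{Estimate} has error at most
\[
C_1\big(Lr_1^{p-1}+20\mu/r_1\big)\le\xi .
\]
In Step 3, a unit vector of $\range U_{t+1}$ has the form $(U_t+V_t\widehat W)a$ with $\|a\|\le1$. It lies within $\xi$ of $D\gamma_{y_{t+1}}(v)a$, which belongs to the kernel of $J_h$ at $\gamma_{y_{t+1}}(v)$. This point is within $9\nu$ of $x_{t+1}$, so $\theta(x_{t+1},U_{t+1})\le\xi+9\nu\le1/4$.

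\emph{Descent.} At most $5\Delta/\rho$ stages have $y_t\ne0$. Each moves $x_t$ by at most $1/100$, so after them $f-\inf f\le51\Delta$. In a later stage put $F=f\circ\gamma_0$. If $\|\hat g\|>3\xi$, the update of $v$ changes $F$ by at most
\[
-\frac\xi L(\|\hat g\|-\xi)+\frac{\xi^2}{2L}\le-\frac{\xi^2}L .
\]
A completed Step 2 makes at least $\rho L/(4\xi)$ updates. The points $x_t$ and $x_{t+1}$ are within $9\nu$ of $\gamma_0(0)$ and $\gamma_0(v)$, respectively. Hence
\[
f(x_{t+1})\le f(x_t)-\rho\xi/4+18\nu\le f(x_t)-\rho\xi/8 .
\]
This can happen at most $408\Delta/(\rho\xi)$ times, so the algorithm stops before its stage limit. At that moment $\|\nabla F(v)\|\le4\xi$ and $\|h(\hat x)\|\le8\nu$. Lemma~\ref{lem:chart} gives $\cK(\hat x)\le4\xi+18\nu\le5\xi$.
\end{proof}

\subsection{The corrector}
The update \eqref{eq:secant} replaces $Gs$ by $\hat y$ and leaves $G$ unchanged on $s^\perp$. Hence, for any matrix $A$ of the same size, it lowers $\|A-G\|_F^2$ by exactly
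\begin{equation}\label{eq:drop}
\|As-Gs\|^2-\|As-\hat y\|^2 .
\end{equation}

\begin{lemma}\label{lem:correct}
Let $\|h(z)-y\|\le9\nu$. Algorithm~\ref{alg:correct} makes at most $Cm\kappa^3$ queries, and $\|h-y\|\le19\nu$ at each of them. A returned point has been queried, lies in $z+\range V$ within $30\nu$ of $z$, and satisfies $\|h-y\|\le8\nu$. If $\sgmin(J_h(z)V)\ge0.9$, the algorithm does not abort.
\end{lemma}
\begin{proof}
We have $\|b\|\le10\nu$ and $0\le Kt\le1$. So $\|h-y\|\le18\nu$ at $z$ and at every query without an alarm. Every query is within $\nu/\kappa$ of such a point, which gives the bound $19\nu$. A returned point has a reading within $7\nu$ of $y$, which gives the bound $8\nu$.

Let $A=J_h(z)V$. Since $t^2/2\le450\nu^2\le\nu$, Taylor's theorem gives
\begin{equation}\label{eq:three}
\|b_t-b-tAs\|\le3\nu .
\end{equation}
If Step 3 aborts, then $\bar t=30\nu$ and $\|b_{\bar t}-b\|\le7\nu+\|b\|\le17\nu$. But \eqref{eq:three} gives $\|b_{\bar t}-b\|\ge27\nu-3\nu$, a contradiction.

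At an alarm, $\|b_t-b-tGs\|>7\nu$. By \eqref{eq:three}, $\|As-Gs\|>4\nu/t$ and $\|As-\hat y\|\le3\nu/t$. So \eqref{eq:drop} exceeds $7\nu^2/t^2>1/130$. Initially $\|A-G\|_F^2\le m\kappa^2$. There are thus fewer than $130m\kappa^2$ alarms, and the pass limit is not exhausted.
\end{proof}

\subsection{Local charts}
\begin{lemma}\label{lem:chart}
We have $\theta(x,U)\le\|J_h(x)U\|$. The tilt is $1$-Lipschitz in $x$, and $\cK$ is $2$-Lipschitz. If $\theta(x,U)\le1/4$, then:
\begin{enumerate}[label=(\roman*)]
\item For $\|v\|\le\rho$ and $\|y-h(x)\|\le\rho$, there is a unique $w_y(v)$ of norm at most $4\rho$ satisfying \eqref{eq:chart}. Moreover, $\cK(\gamma_y(v))\le\|\nabla(f\circ\gamma_y)(v)\|$, and $\|D^j\Psi_y\|\le L$ for $2\le j\le p$, where $L\ge1$ depends only on $p$.
\item \textsc{Track}$(v,y)$ does not abort. It returns $z$ with $\|z-\gamma_y(v)\|\le9\nu$ and $\|z-x\|\le1/100$, and $(\wf(z),V^\top(z-x))$ is within $20\nu$ of $\Psi_y(v)$.
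\end{enumerate}
\end{lemma}
\begin{proof}
Since $\sgmin(J_h)\ge1$, we have $\|(I-\Pi_x)a\|\le\|J_h(x)a\|$ for all $a$. This proves the first claim. For a unit vector $a\in\ker J_h(z)$ it gives $\|(I-\Pi_x)a\|\le\|x-z\|$. Orthogonal projectors of equal rank satisfy $\|P-P'\|=\|(I-P)P'\|$. Hence $\|\Pi_x-\Pi_z\|\le\|x-z\|$ and $\theta(x,U)=\|\Pi_x-UU^\top\|$, and both Lipschitz bounds follow.

Let $\Omega$ be the ball of radius $1/100$ around $x$. For $z\in\Omega$ we have $\theta(z,U)\le0.26$. So $\|\Pi_zV\|\le0.26$, and a vector $Uv+Vw\in\ker J_h(z)$ has $\|w\|\le\|v\|$. Therefore
\begin{equation}\label{eq:cond}
\sgmin(J_h(z)V)\ge0.96,\qquad\|(J_h(z)V)^{-1}J_h(z)U\|\le1 .
\end{equation}
On $\Omega$ the Jacobian is within $1/100$ of $J_h(x)$, so
\begin{equation}\label{eq:inverse}
\|h(z)-h(z')\|\ge0.9\|z-z'\|\qquad\text{for }z,z'\in\Omega\text{ with }z-z'\in\range V .
\end{equation}

(i) Consider the map $w\mapsto w-(J_h(x)V)^{-1}(h(x+Uv+Vw)-y)$ on the ball $\|w\|\le4\rho$. By \eqref{eq:cond} it has Lipschitz constant at most $1/100$, and it sends $0$ to a point of norm at most $\rho+(\rho+\rho^2)/0.96\le3\rho$. So it has a unique fixed point $w_y(v)$, which is $C^p$ in $v$ by the implicit function theorem. By \eqref{eq:cond}, $\|Dw_y\|\le1$.

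For $j\ge2$, differentiating $h\circ\gamma_y=y$ expresses $J_hV\,D^jw_y$ as a fixed sum of terms $D^ih[D^{j_1}\gamma_y,\dots,D^{j_i}\gamma_y]$ with $i\ge2$ and all $j_l<j$. By induction and \eqref{eq:cond}, the derivatives of $w_y$, and then those of $f\circ\gamma_y$, are bounded in terms of $p$ alone. Every unit vector of $\ker J_h(\gamma_y(v))$ equals $D\gamma_y(v)a$ for some $\|a\|\le1$. This gives the bound on $\cK$.

(ii) Every intermediate reference is within $\rho/2+8\nu\le\rho$ of $h(x)$, so (i) applies along the whole segment. We claim that, at the start and after each correction, $z$ is within $9\nu$ of the corresponding chart point. The two points differ by a vector in $\range V$, and their $h$-values differ by at most $8\nu$. So the claim follows from \eqref{eq:inverse} whenever $z\in\Omega$, in particular at the start. One increment and one correction move $z$ by at most $31\nu$. By induction, $z$ stays within $5\rho+40\nu\le1/100$ of $x$. By \eqref{eq:cond} and Lemma~\ref{lem:correct}, there is no abort. The errors in the two components of $\Psi_y(v)$ are at most $10\nu$ and $9\nu$.
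\end{proof}

\subsection{Bounding the estimation error}
\begin{lemma}\label{lem:est}
Let $\log N\ge12$, and let $\Psi$ be $C^k$ with $\|D^k\Psi\|\le L$ on the ball of radius $r$ in $\bR^d$, where $2\le k\le p$. With probability at least $1-N^{-1/8}$ over the directions, the following holds for all evaluation errors of norm at most $\tau$ simultaneously:
\[
\|\widehat A-D\Psi(0)\|\le C_1\big(Lr^{k-1}+\tau\sqrt{d_N}/r\big),\qquad C_1=24C_0S .
\]
\end{lemma}
\begin{proof}
Let $A=D\Psi(0)$, and let $R$ be the difference between $\Psi$ and its Taylor polynomial of degree $k-1$ at $0$. Then $\|DR\|\le Lr^{k-1}$ on the ball, and
\[
Y_i=Au_i+\psi(u_i)+e_i,\qquad\psi(u)=\frac1r\sum_ja_j\big(R(jru/p)-R(-jru/p)\big),\qquad\|e_i\|\le\frac{S\tau}r .
\]
The map $\psi$ is odd and $\beta$-Lipschitz on the unit ball, with $\beta=SLr^{k-1}$. So $\psi(u)$ has mean zero and norm at most $\beta$. Put $\zeta_0=C_0\beta\sqrt{q/d}$, so that $\zeta=\zeta_0+S\tau/r$, and put $E=\zeta e^{-3q}$. A minimizer of $\cL$ exists because the $u_i$ span $\bR^d$ almost surely.

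For a unit vector $a$, inequality \eqref{eq:levy} and $c_0C_0^2\ge4$ give
\[
\bE\big[|\ip a{\psi(u)}|-\zeta_0\big]_+\le\int_{\zeta_0}^\infty2e^{-c_0dt^2/\beta^2}\,dt\le\frac{\zeta_0}{c_0C_0^2q}\,e^{-c_0C_0^2q}\le\frac E4 .
\]
For a vector $b$ of norm $6\zeta\sqrt{d/q}$, Lemma~\ref{lem:cap} gives $\bE[|\ip bu|-2\zeta]_+\ge E$.

Now compare these two families of expectations with their sample means. By \eqref{eq:rad}, the sum of the two largest deviations has expectation at most
\[
\frac{4\beta+24\zeta\sqrt{d/q}}{\sqrt{T_B}}\le28\zeta\sqrt{d/T_B}\le\frac{\zeta N^{-3/8}}8\le\frac{E\,N^{-1/8}}8,
\]
because $e^{3q}\le N^{1/4}$. By Markov's inequality, both deviations are at most $E/8$ with probability at least $1-N^{-1/8}$. This event does not involve the errors $e_i$. On it, $\cL(\widehat A)\le\cL(A)\le3E/8$, and
\begin{equation}\label{eq:large}
\frac1{T_B}\sum_i\big[|\ip b{u_i}|-2\zeta\big]_+\ge\frac{7E}8\qquad\text{whenever }\|b\|\ge6\zeta\sqrt{d/q}.
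\end{equation}
For a unit vector $a$, take $b=(\widehat A-A)^\top a$. Then
\[
\big[|\ip b{u_i}|-2\zeta\big]_+\le\big[|\ip a{Y_i-\widehat Au_i}|-\zeta\big]_++\big[|\ip a{Y_i-Au_i}|-\zeta\big]_+ .
\]
So the mean in \eqref{eq:large} is at most $6E/8$, and hence $\|b\|<6\zeta\sqrt{d/q}$. Since $d/q\le12d_N$, the lemma follows.
\end{proof}

\begin{rmk}[A least-squares variant]\label{rmk:ls}
Ordinary least squares may replace \eqref{eq:fit}. Chebyshev's inequality in the Frobenius norm, together with \eqref{eq:levy}, shows that with probability at least $1-5d^2/T_B$,
\[
\frac1{T_B}\sum_iu_iu_i^\top\succeq\frac{I}{2d},\qquad\frac1{T_B}\sum_i\psi(u_i)\psi(u_i)^\top\preceq\frac{C\beta^2}dI .
\]
The least-squares error is then at most $C\beta+\sqrt{2d}\,S\tau/r$. So Theorem~\ref{thm:upper} holds for this variant with $d_N$ replaced by $d$. For polynomial $N$, it needs only polynomially many standard matrix operations.
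\end{rmk}

\subsection{The start-up}
\begin{lemma}\label{lem:start}
Every query $z$ of Algorithm~\ref{alg:start} satisfies $\|h(z)-h(x_0)\|\le9\nu+3r_0^2$. If its estimates obey the bound of Lemma~\ref{lem:est}, it returns a frame with $\theta(x_0,U)\le1/4$.
\end{lemma}
\begin{proof}
At $x_0$, and at each point that passes the test of Step 2, we have $\|h-h(x_0)\|\le3\omega+2\nu$. Every query is within $\nu/\kappa$ of such a point. This proves the first claim.

Let $J=J_h(x_0)$. Every update uses a direction with $Gs=0$. In Step 2, $\|\hat y-Js\|\le\omega/t$ and $\|Js\|>2\omega/t$, so \eqref{eq:drop} is at least $3\omega^2/r_0^2\ge12\nu^2/r_0^2$. In Step 3,
\[
\|\widehat A-JU\|\le C_1(r_0+\mu/r_0)\le1/100 .
\]
So an update there gains at least $0.19^2-0.01^2\ge12\nu^2/r_0^2$. Since $\|J\|_F^2\le m\kappa^2$, the algorithm returns before its pass limit. At that point $\theta(x_0,U)\le\|JU\|\le0.21$.
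\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\Lambda(z)=\sqrt{1+\|z\|^2}$, in any dimension. Its derivatives of positive order are bounded independently of the dimension. Fix $a\in(0,1/2]$, depending only on $p$, with $a\|D^j\Lambda\|\le1/2$ for $1\le j\le p$. All instances start at $x_0=0$.

In each construction, one scalar function $\varphi_e$ depends on a hidden parameter $e$, and a \emph{decoy} $\varphi_0$ does not. The oracle reports the point of $[\varphi_e-\nu,\varphi_e+\nu]$ nearest to $\varphi_0$, and reports all other functions exactly. Fix the random seed and run the algorithm on the decoy. This gives a sequence of at most $N+1$ points, ending with the output, that is independent of $e$. The true run follows this sequence up to and including its first point with $|\varphi_e-\varphi_0|>\nu$. It suffices to show that the claimed event has probability at least $1/2$ over $e$. Averaging over the seed then yields one fixed instance.

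Suppose that $e$ is uniform on the unit sphere of a block $z$ of at least $d$ coordinates. By \eqref{eq:levy} and a union bound, with probability at least $0.9$ all points of the decoy sequence satisfy
\begin{equation}\label{eq:typical}
|\ip ez|\le\eta\|z\|,\qquad\eta=C_2\sqrt{\log N/d},
\end{equation}
where $C_2\ge1$ is an absolute constant. Note that $\mu=\max\{\nu,C_2\nu/\eta\}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Write $x=(s,z,z')\in\bR\times\bR^d\times\bR^{m-1}$, and set
\[
f=a\Lambda(s-2),\qquad h=(\varphi_e,z'),\qquad\varphi_0=a(\Lambda(s,z)-1),\qquad\varphi_e=\varphi_0-2\ip ez .
\]
Then $3/2\le\|\nabla\varphi_e\|\le5/2$, and Assumption~\ref{as:reg} holds. The kernel of $J_h$ always contains a vector $(1,\beta e,0)$ with $|\beta|\le1/3$. If $\|(s,z)\|\le1$, then $|\partial_sf|\ge a/\sqrt2$, and hence $\cK(x)>a/2$. Also, because $(\sqrt{1+t^2}-1)/t$ is increasing,
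\begin{equation}\label{eq:growth}
\varphi_0\ge aR\|(s,z)\|/3\qquad\text{if }0<R\le1\text{ and }\|(s,z)\|\ge R .
\end{equation}
Put $R=\nu/(2\eta)\le1$ and $\delta=\max\{\nu,aR^2/6\}$. Then $\delta\ge c(\nu+\mu^2)$. We show that, with probability at least $1/2$,
\begin{equation}\label{eq:event}
\varphi_e>\delta\text{ at some query or at the output},\qquad\text{or}\qquad\cK(\hat x)>a/2 .
\end{equation}

If $\delta=\nu$, let $e$ be the first coordinate vector with a random sign. Suppose some decoy point has $|z_1|>\nu/2$. The first such point is reached for both signs, and $\varphi_e>\nu$ there for one of them. If there is no such point, both runs produce the decoy output. If $\varphi_e\le\nu$ at this output, then $\varphi_0\le2\nu<a/3$. By \eqref{eq:growth} with $R=1$, it has $\|(s,z)\|<1$, and so $\cK(\hat x)>a/2$.

If $\delta>\nu$, let $e$ be uniform and assume \eqref{eq:typical}. Decoy points with $\|(s,z)\|\le R$ have $|\varphi_e-\varphi_0|\le2\eta R=\nu$. So the first decoy point with $\|(s,z)\|>R$ is reached. There, \eqref{eq:growth} gives
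\[
\varphi_e\ge\frac{\|(s,z)\|}R\Big(\frac{aR^2}3-\nu\Big)>\delta .
\]
If there is no such point, the output has $\|(s,z)\|\le1$, and so $\cK(\hat x)>a/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Write $x=(z,z')\in\bR^d\times\bR^m$, and take $h=z'$ and $f=\varphi_e(z)$. Then $\cK=\|\nabla\varphi_e\|$.

If $\eta>1/2$, then $\mu\le2C_2\nu$. Take $\varphi_0=0$ and $\varphi_e=\nu\sin(\nu^{-1/p}z_1+e)$, with $e$ uniform on $\{0,\pi/2\}$. The output does not depend on $e$, and $\cK(\hat x)\ge\nu^{1-1/p}/\sqrt2$ for one of the two values.

If $\eta\le1/2$, then $\mu=C_2\nu/\eta$. Let $\chi(z)\in[0,1]$ be a fixed smooth function of $\|z\|^2$ that equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. Put $r=(\nu/\eta)^{1/p}\le1$ and $b=c_1r^{p-1}$, and for uniform $e$ set
\[
\varphi_0=a\Lambda(z),\qquad\varphi_e=\varphi_0+b\ip ez\chi(z/r).
\]
The $j$-th derivative of the last term is at most $Cbr^{1-j}$. So Assumption~\ref{as:reg} holds if $c_1\le1/2$ is small in terms of $p$. Under \eqref{eq:typical} we have $|\varphi_e-\varphi_0|\le2br\eta\le\nu$, so the output is the decoy output.

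Since $\chi$ is radial, $\nabla\varphi_e(z)=\alpha z+b\chi(z/r)e$ for a scalar $\alpha=\alpha(z)$. At the output $|\ip ez|\le\|z\|/2$, and therefore
\[
\|\nabla\varphi_e(z)\|\ge\tfrac{\sqrt3}2\max\{|\alpha|\,\|z\|,\ b\chi(z/r)\}.
\]
For $\|z\|\le r$ the second entry equals $b$. For $\|z\|>r$ the first is at least $ar/\sqrt2-Cb\ge b$, if $c_1$ is small. Hence $\cK(\hat x)\ge b/2>c\mu^{1-1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Fix a smooth function $H$ with $0\le H'\le1$, $H=0$ on $(-\infty,0]$, and $H'=1$ on $[1,\infty)$. On $\bR^{d+1}$ define
\[
g_e(z)=\Lambda(z)-4H\big(\ip ez-\Lambda(z)/2+2\big),\qquad\text{so that}\qquad\nabla g_e=(1+2H')\nabla\Lambda-4H'e .
\]
Then $\|\nabla g_e\|\le7$. If the argument of $H$ is at least $1$, then $\|\nabla g_e\|\ge4-3=1$. Otherwise $\ip ez<\Lambda/2-1\le(\|z\|-1)/2$. In that case $\|z\|>1/3$, and the angle between $z$ and $e$ exceeds $\pi/3$. So $\|\nabla g_e\|\ge\frac{\sqrt3}2\|\nabla\Lambda\|\ge1/4$.

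Write $x=(z,z')\in\bR^{d+1}\times\bR^{m-1}$, and set
\[
f=0,\qquad h=(\varphi_e,z'),\qquad\varphi_e(z)=1+4\ell\big(g_e(z/\ell)-g_e(0)\big).
\]
Assumption~\ref{as:reg} holds if $\ell\ge1$ is large in terms of $p$. Define $g_0$ and the decoy $\varphi_0$ by putting $e=0$. Since $g_0$ is an increasing function of $\Lambda$, we have $\varphi_0\ge1$.

Let $\mu\ge128\ell C_2$. Then $\mu=C_2\nu/\eta$, so $\eta\le\nu/(128\ell)\le1/4$. Suppose that $z$ satisfies \eqref{eq:typical}. If $\Lambda(z)\ge8$, the $H$-terms of $g_e$ and $g_0$ both vanish. Otherwise $|g_e-g_0|\le32\eta$. Condition \eqref{eq:typical} is invariant under scaling, and $g_e(0)=g_0(0)$. Hence $|\varphi_e-\varphi_0|\le128\ell\eta\le\nu$ on the whole decoy sequence. The true run therefore follows it, and $\varphi_e\ge1-\nu$ throughout.
\end{proof}

\section{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}
\begin{proof}
Let $k=T_R+2$, and note that $k+\log N\le4(T_R+\log N)$. Suppose that $k+\log N\le c_2m\nu^2/\delta^2$ for a small absolute constant $c_2\le1/2$. We show that the algorithm fails with probability at least $0.9$ on some instance.

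Draw a uniformly random orthonormal family $e_1,\dots,e_k$ in $\bR^m$, and let $P_j$ project onto the span of $e_1,\dots,e_j$. Define an orthogonal matrix $Q$ by $Qe_j=e_{j+1}$ for $j<k$, $Qe_k=e_1$, and $Q=I$ on $\ker P_k$. With $a$ and $\Lambda$ as in Appendix~\ref{app:lower}, write $x=(s,w,z')\in\bR\times\bR^m\times\bR^{d-1}$, and set
\[
x_0=0,\qquad f=a\Lambda(s-2),\qquad h=Qw-se_1=Q(w-se_k).
\]
The singular values of $J_h$ lie in $[1,\sqrt2]$. Moreover, $\cK=|\partial_sf|/\sqrt2\ge a/2$ whenever $|s|\le1$.

The \emph{ideal reply} for $h$ in round $j$ is $QP_jw+(I-P_j)w-se_1$. It depends only on $e_1,\dots,e_{j+1}$, and it differs from $h$ by at most $2\|(P_k-P_j)w\|$. The oracle gives the ideal reply when this is within $\nu$ of $h$, and the exact value otherwise. It reports $f$ exactly.

Fix the seed and consider the run with ideal replies. Treat the output as a query in round $k-1$. The queries of round $j$ are determined by $e_1,\dots,e_j$. Given these vectors, $P_k-P_j$ projects onto a uniformly random subspace of dimension at most $k$, inside a space of dimension at least $m/2$. Apply \eqref{eq:levy} to the centered length of the projection, and take a union bound. With probability at least $0.9$, every query satisfies
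\[
\|(P_k-P_j)w\|\le C\sqrt{(k+\log N)/m}\,\|w\|\le\frac\nu{4\delta}\|w\|,
\]
provided that $c_2$ is small. In particular $|\ip w{e_k}|\le\|w\|/4$, and so
\[
\|h\|=\|w-se_k\|\ge\tfrac{\sqrt3}2\max\{\|w\|,|s|\}.
\]
Queries with $\|w\|\le2\delta$ receive the ideal reply. So the first round that contains a point with $\|w\|>2\delta$ is reached, and that point has $\|h\|>\delta$. If there is no such round, the output is that of the ideal run. Then $\|h(\hat x)\|\le\delta$ forces $|s|\le1$, and hence $\cK(\hat x)\ge a/2$. For $c<a/2$ the run fails in either case. Averaging over the seed gives a fixed instance.
\end{proof}

\section{Proof of Theorem~\ref{thm:ineq}}\label{app:ineq}
\begin{proof}
Constants may now depend on $\sigma$. We take $c$ so small that $\nu\le\xi\le\sigma/8$ and $pr_1\le\sigma/4$.

(a) The estimator is applied to at most $Cm\Delta/\nu^2$ scalar functions. For a large enough exponent $C$ in the budget, this gives at most $N$ queries. It also makes the total failure probability in Lemma~\ref{lem:est}, plus the $1/N$ below, at most $N^{-1/10}$. We work outside these failures.

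\emph{Start-up.} Let $R=16C_1\mu/\sigma$. At most $N$ directions are drawn. By \eqref{eq:levy}, with probability at least $1-1/N$ we have
\[
|\ip{\nabla h_i(x_0)}u|\le\min\{1,C\sqrt{\log N/n}\}\le C/\sqrt{d_N}
\]
for all $i$ and all these directions. So each probe raises each $h_i$ by at most $CR/\sqrt{d_N}+R^2/2\le C(\nu+\mu^2)$, and it is feasible. The gradient errors are at most $C_1(R+\mu/R)\le\sigma/8$.

\emph{Inward directions.} Suppose that $x$ is feasible and that the gradient errors at $x$ are at most $\sigma/8$. The vector in Assumption~\ref{as:ineq} shows that the update of $e$ is possible. Let $x'$ be feasible with $\|x'-x\|\le\sigma/4$. If $h_i(x')\ge-\sigma/2$, then $\wh_i(x)\ge-\sigma+\nu$, and so
\[
\ip{\nabla h_i(x')}e\le-\tfrac78\sigma+\tfrac18\sigma+\tfrac14\sigma=-\tfrac12\sigma .
\]
For $0\le t\le\sigma/4$ and $\|w\|\le\sigma t/4$, such a constraint satisfies
\[
h_i(x'+te+w)\le h_i(x')-\sigma t/4+t^2\le0 .
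\]
Every other constraint is at most $-\sigma/2+5t/4<0$ there. Hence all probes of Step 1 around $x'$ are feasible.

\emph{Gradients.} Each $\hat g_{i,j}$ has error at most $C_1(r_1^{p-1}+4\mu/(\sigma r_1))\le5C_1\mu^{1-1/p}/\sigma$. The $(p-1)$-st finite difference of a true gradient, with increment $r_1e$, has norm at most $r_1^{p-1}$. So each $\hat g_i$ is within $\xi$ of the gradient at $x$.

\emph{Steps.} A convex combination of least norm satisfies $\ip{\hat g_i}{\hat g}\ge\|\hat g\|^2$ for $i\in I\cup\{0\}$. So a step changes $f$, and each $h_i$ with $i\in I$, by at most $-3\xi^2+\xi^2+\xi^2/2<-\xi^2$. The other constraints have $h_i(x)<-\xi$, and they remain satisfied. The new iterate is feasible and within $\sigma/4$ of the old one. By induction all queries are feasible, and the method stops within its pass limit.

\emph{Output.} At the stop, $\|\alpha_0\nabla f+\sum_{i\in I}\alpha_i\nabla h_i\|\le4\xi$, and $-\sigma\le-3\xi\le h_i\le0$ on $I$. Take the inner product with the vector in Assumption~\ref{as:ineq}. This gives $\alpha_0-\sigma(1-\alpha_0)\ge-4\xi$, so $\alpha_0\ge\sigma/4$. The quantity in (a) is therefore at most $16\xi/\sigma+12\xi/\sigma$.

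(b) Use the construction of Theorem~\ref{thm:lower}(a) with $m=1$, and impose $(\varphi_e-\delta)/3\le0$. Passing from $d=n-1$ to $d=n$ changes $\mu$ by a factor of at most $\sqrt2$. The gradient of the constraint has norm in $[1/2,5/6]$, so Assumption~\ref{as:ineq} holds. The initial margin is $\delta/3\ge c(\nu+\mu^2)$, and \eqref{eq:event} is the first claim. For the second, use the objective of Theorem~\ref{thm:lower}(b) with $d=n$.
\end{proof}

\section{Auxiliaries}\label{app:aux}
Let $u$ be uniform on the unit sphere of $\bR^d$. We use two standard facts. The first is L\'evy's inequality \cite[Theorem 5.1.4]{vershynin}. There is an absolute constant $c_0>0$ such that every $\beta$-Lipschitz real function $\phi$ on the sphere with $\bE\phi(u)=0$ satisfies
\begin{equation}\label{eq:levy}
\bP(|\phi(u)|>t)\le2\exp(-c_0dt^2/\beta^2)\qquad\text{for all }t\ge0 .
\end{equation}
We set $C_0=\max\{1,2/\sqrt{c_0}\}$.

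The second follows from symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt}. Let $X_1,\dots,X_B$ be i.i.d.\ vectors of norm at most $\beta$, and let $\phi:\bR\to\bR$ be $1$-Lipschitz with $\phi(0)=0$. With independent random signs $\varepsilon_i$,
\begin{equation}\label{eq:rad}
\bE\sup_{\|a\|\le1}\Big|\frac1B\sum_{i=1}^B\phi(\ip a{X_i})-\bE\phi(\ip a{X_1})\Big|
\le\frac4B\,\bE\Big\|\sum_{i=1}^B\varepsilon_iX_i\Big\|\le\frac{4\beta}{\sqrt B}.
\end{equation}

\begin{lemma}\label{lem:cap}
For a unit vector $b$ and $1\le q\le d$, we have $\bP\big(|\ip bu|\ge\frac12\sqrt{q/d}\big)\ge e^{-3q}$.
\end{lemma}
\begin{proof}
By rotation, take $b$ to be the first coordinate vector. Write $u=g/\|g\|$ with $g$ standard Gaussian. Integrating the density over $\sqrt q\le|g_1|\le\sqrt q+1$ gives $\bP(g_1^2\ge q)\ge0.79e^{-2q}$. Independently, $\sum_{i\ge2}g_i^2\le3d$ with probability at least $2/3$. Both events hold with probability at least $e^{-3q}$, and then $\ip bu^2\ge q/(q+3d)\ge q/(4d)$.
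\end{proof}

\end{document}
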